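# Off-Environment Policy Evaluation without the Second Weight: Exact Minimax Rates in the Sim2Real Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator splits the importance weight of off-policy evaluation into two factors. The first can be learned by direct supervision. The second, the ratio $w$ of real to simulated occupancy, is expected to be near one, but the known guarantee for this split still needs a function class that represents it. We determine what is achievable with no such class. Suppose that $w$ varies by a factor of at most $\kappa$, that the one-step dynamics gap is $\Delta\in(0,1]$, where $\Delta=1$ assumes nothing, and that the real Q-function lies in an arbitrary finite class $\mathcal Q$. With discount factor $\gamma$, the problem has a phase transition in

$$\Gamma=\frac{\gamma}{1-\gamma}\cdot\Delta\cdot\frac{(\kappa-1)^2}{4\kappa}.$$

The minimax error from $n$ real transitions is of order $n^{-1/2}$ if $\Gamma<1$, $\sqrt{\log n/n}$ if $\Gamma=1$, and $(\log|\mathcal Q|/n)^{1/p_*}$ if $\Gamma>1$. The exponent $p_*>2$ solves an explicit equation in $(\gamma,\kappa,\Delta)$. The estimator needs no Bellman completeness, and it extends to learning a near-optimal policy when $Q^*$ is realizable.

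## 1 Introduction

Robot policies are usually trained in simulation, and their real performance has to be judged before deployment. Off-policy evaluation (OPE) attempts this from logged data. Marginalized importance sampling (MIS) [2, 3] reweights the data distribution $\mu$ to the real occupancy $d_{te}$ of the target policy. This weight is hard to learn because no samples from $d_{te}$ are available.

Katdare, Jiang and Driggs-Campbell [1] proposed passing through the simulated occupancy $d_{tr}$:

$$\frac{d_{te}}{\mu}=\beta\cdot w,\qquad \beta=\frac{d_{tr}}{\mu},\qquad w=\frac{d_{te}}{d_{tr}}.$$

Both distributions in $\beta$ can be sampled, and a good simulator should make $w$ close to one. Their analysis leaves two questions open. (1) *Representation:* a function near one can be arbitrarily complicated. Their error bound has an approximation term for the class that models $w$, and more data does not reduce it. (2) *Fidelity:* it is unknown how accurate the simulator must be for closeness to one to suffice by itself.

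We answer both questions. Any finite two-sided bound on $w$ permits consistent evaluation without modeling $w$, and we find the optimal rate. The occupancy error and the dynamics error of the simulator enter as a product, so accuracy in either can compensate for the other.

Our contributions are as follows. (1) We derive an estimator that uses the simulator to build test functions and never estimates $w$ (Section 4). (2) We extend it to policy learning, the future direction proposed in [1] (Section 4). (3) We prove that its evaluation rate is optimal for every $\gamma$, $\kappa$ and $\Delta$ (Section 5). Proofs are in the Appendix.

## 2 Preliminaries

The real environment and the simulator share state and action spaces of arbitrary size, rewards in $[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $d_0$. Their transition kernels are $P_{te}$ and $P_{tr}$.

Fix a target policy $\pi$ and write $x=(s,a)$. Let $P_{te}f(x)$ be the mean of $f(s',a')$ when $s'\sim P_{te}(x)$ and $a'\sim\pi(s')$, and define $P_{tr}f$ likewise. Actions in $\mathbb E_{d_0}$ are also drawn from $\pi$. The normalized discounted occupancy satisfies the flow equation

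$$\mathbb E_{d_{te}}[f-\gamma P_{te}f]=(1-\gamma)\,\mathbb E_{d_0}f,\tag{1}$$

and the same holds for $d_{tr}$ and $P_{tr}$. We normalize the real Q-function as $Q(x)=(1-\gamma)\mathbb E[\sum_t\gamma^tr_t\mid x]\in[0,1]$. The goal is to estimate $J=\mathbb E_{d_0}Q$. We write $\|\cdot\|$ for the $L^2(d_{tr})$ norm and $f_+=\max(f,0)$.

**Data:** We observe $2n$ i.i.d. real tuples $(x,r,s')$ with $x\sim\mu$. Simulator samples and expectations are free. For $q$ with values in $[0,1]$, let

$$\mathrm{td}_q=q(x)-(1-\gamma)r-\gamma q(s',\pi)\in[-1,1],\qquad e_q(x)=\mathbb E[\mathrm{td}_q\mid x].$$

If $g=q-Q$, then $e_q=g-\gamma P_{te}g$.

**The Sim2Real gap:** We measure the gap in two ways.

**Assumption 1 (Occupancy gap).** The ratio $w=d_{te}/d_{tr}$ takes values in $[w_0,\kappa w_0]$ for some $w_0>0$, where $\kappa>1$.

**Assumption 2 (Dynamics gap).** For some $\Delta\in(0,1]$ and every $x$, $\chi^2(P_{tr}(x)\,\|\,P_{te}(x))\le\Delta/(1-\Delta)$.

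Assumption 2 is vacuous for $\Delta=1$. It holds if the real system follows the simulator with probability $1-\Delta$ and is otherwise arbitrary. For Gaussian transitions with equal covariance and means at Mahalanobis distance $b$, it holds with $\Delta=1-e^{-b^2}$. By Cauchy–Schwarz it implies

$$P_{te}(f^2)\ge(1-\Delta)(P_{tr}f)^2.\tag{2}$$

**Direct supervision:** We learn $\beta$ from a class $\mathcal F$ by classification. Toss $n$ fair coins. On heads draw $x\sim d_{tr}$, and on tails take a fresh $x$ from the first half of the real data. Let $\hat\beta\in\mathcal F$ maximize the likelihood of the model $\Pr(\text{heads}\mid x)=f(x)/(1+f(x))$.

## 3 Related Work

### 3.1 Evaluation with Importance Weights

(1) **Modeled weights:** The guarantees in [1, 3] use both a weight class and a value class. Van der Laan and Kallus [6] fit the occupancy ratio without Bellman completeness, but still model it. Li and Jiang [7] learn one weight per sample by moment matching.

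(2) **Nearly correct weights:** On-policy weighting stabilizes temporal-difference learning [4] and fitted Q-evaluation [5], and [5] also bounds the effect of weight error. The conditions for linear methods in [8, 9] tolerate a relative mismatch of order $1-\gamma$, measured in other ways. Our threshold for $\Delta=1$ is of order $\sqrt{1-\gamma}$. It applies to arbitrary classes and is optimal among all estimators.

### 3.2 Evaluation under Realizability

(1) **Lower bounds:** Realizability and one-sided coverage do not suffice for efficient offline learning [10] or evaluation [11]. Jia et al. [11] trace the difficulty to coverage in an aggregated chain. We borrow from these works the idea of hiding latent state types behind a random encoding.

(2) **Pairwise comparison:** Tests built from pairs of candidates appear in [12], under stronger coverage, and in [13], under a matrix-conditioning assumption. For $p=2$, our test resembles Baird's mixture of temporal-difference and residual-gradient updates [14], with the simulator supplying the second transition. To our knowledge, neither the threshold nor the exponent below was previously known.

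## 4 Value Estimator

We select $q\in\mathcal Q$ by testing its Bellman error under $d_{tr}$, which we can access through $\beta$. The task is to find tests that expose every bad candidate, whatever $w$ may be.

**The critical exponent:** For $p\ge2$, let $p'=p/(p-1)$ and

$$u_-=\frac{\kappa^{p'}-1}{p(\kappa^{p'}-\kappa)},\qquad u_+=\kappa u_-,\qquad K_p=\frac{u_-^{p'}}{p'(u_--1/p)}.$$

This is the generalized Kantorovich constant [15]. We record the classical properties that we need.

**Lemma 4.1.**

(a) We have $u_-<1<u_+$. For $u\in[u_-,u_+]$, $u^{p'}/p'\le K_p(u-1/p)$, with equality at both ends, and $u-1/p\ge u/(2\kappa)$.

(b) $K_p$ is the maximum of $\mathbb EU^{p'}$ over positive random variables with $\mathbb EU=1$ and $\sup U\le\kappa\inf U$. It is attained by one supported on $\{u_-,u_+\}$.

(c) $K_p$ is continuous and strictly decreasing in $p$. Moreover, $K_2-1=(\kappa-1)^2/(4\kappa)$ and $K_p-1\le(K_2-1)/(p-1)$.

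Define

$$h=1-\gamma+\gamma\Delta,\qquad \tau_p=h-\gamma\Delta K_p,$$

so that $\tau_2=(1-\gamma)(1-\Gamma)$. When $\Gamma\ge1$, the exponent $p_*\ge2$ is the unique root of $\tau_p=0$, that is,

$$\gamma\,\big(1+\Delta\,(K_{p_*}-1)\big)=1.\tag{3}$$

**Tests from the simulator:** For a bounded function $g$, set

$$m_p[g]=\Big(P_{tr}\,g_+^{(p+1)/3}\Big)^{3/(p+1)},\qquad z_p[g]=\big(g-(1-h)\,m_p[g]\big)_+ .$$

Thus $z_p[g]$ subtracts from $g$ a discounted simulator forecast. The power $(p+1)/3$ is chosen to make the next lemma true.

**Lemma 4.2.** For $\lambda\ge0$, let $B_\lambda(y)=y^p/p-\lambda y+\lambda^{p'}/p'$. Under Assumption 2,

$$P_{te}\,B_\lambda(g_+)\ge(1-\Delta)\,B_\lambda(m_p[g]).$$

The lemma lets us argue as if the forecast were exact with probability $1-\Delta$. It is motivated by the comparison of noisy channels with erasure channels in strong data-processing inequalities [16, 17].

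**Eliminate $w$:** Combining the two lemmas with the real flow equation gives an inequality in which $w$ does not appear.

**Lemma 4.3.** Let Assumptions 1 and 2 hold, and let $p\ge2$ satisfy $\tau_p\ge0$. For every bounded $g$, with $z=z_p[g]$,

$$\mathbb E_{d_{tr}}\big[z^{p-1}(g-\gamma P_{te}g)\big]\ \ge\ \frac{(1-\gamma)h^{p-1}}{p\kappa}\,\mathbb E_{d_0}g_+^p+\frac{\tau_p}{2\kappa h}\,\mathbb E_{d_{tr}}z^p .$$

For $g=q-Q$, the left side is a weighted Bellman error, and the right side controls how much $q$ overestimates $J$.

**Final estimator:** Since $Q$ is unknown, we try every candidate in its place. Fix a finite set $\mathcal P\subset[2,\infty)$, a confidence level $\delta\in(0,1)$ and an upper bound $C\geq1$ on the functions in $\mathcal F$. Let

$$\Psi=\{z_p[q-q']^{p-1}:q,q'\in\mathcal Q,\ p\in\mathcal P\},\qquad \alpha=\sqrt{\frac Cn\log\frac{4|\mathcal P||\mathcal F||\mathcal Q|^3}{\delta}} .$$

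With $\mathbb E_n$ the average over the second half of the data, output

$$\hat q=\arg\min_{q\in\mathcal Q}\max_{\psi\in\Psi}\frac{|\mathbb E_n[\hat\beta\,\psi\,\mathrm{td}_q]|}{\|\psi\|+\alpha},\qquad \hat J=\mathbb E_{d_0}\hat q.\tag{4}$$

**Sample complexity guarantee:** We keep a class for $\beta$ and a class for $Q$, as in [1], and use none for $w$.

**Assumption 3 (Realizability).** $\mathcal F$ and $\mathcal Q$ are finite classes with values in $[0,C]$ and $[0,1]$ respectively, $\beta\in\mathcal F$, and $Q\in\mathcal Q$.

Throughout, constants in $O(\cdot)$ and $\gtrsim$ depend only on $(\gamma,\kappa,\Delta)$.

**Theorem 4.4.** Under Assumptions 1–3, the following holds with probability at least $1-\delta$. For every $p\in\mathcal P$ with $\tau_p>0$,

$$|\hat J-J|\le\left(\frac{480\,p\,\kappa^2\alpha^2}{(1-\gamma)\,\tau_p\,h^{p-2}}\right)^{1/p}.\tag{5}$$

Moreover:

1. If $\Gamma<1$ and $\mathcal P=\{2\}$, then $|\hat J-J|\le\dfrac{31\,\kappa\,\alpha}{(1-\gamma)\sqrt{1-\Gamma}}$.
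2. If $\Gamma=1$, $\alpha\le1/e$ and $\mathcal P=\{2+1/\log(1/\alpha)\}$, then $|\hat J-J|=O\big(\alpha\sqrt{\log(1/\alpha)}\big)$.
3. If $\Gamma>1$ and $\mathcal P=\{p_*,\,2p_*-2\}$, then $|\hat J-J|=O(\alpha^{2/p_*})$.

The estimator uses $\kappa$ only to choose $\mathcal P$. If the gaps are unknown, one can pool the tests over a finite grid of pairs $(p,\Delta)$. Then (5) holds at every valid grid point, with the grid size in place of $|\mathcal P|$. Appendix A.1 gives a closed form for linear classes when $\Gamma<1$.

**From evaluation to policy learning:** Let the action set be finite and let $\Pi$ consist of the greedy policies of $\mathcal Q$. For $\pi,\pi'\in\Pi$, let $d^{\pi,\pi'}_{te}$ be the real occupancy of $\pi'$ started from the real state occupancy of $\pi$. Define $d^{\pi,\pi'}_{tr}$ likewise in the simulator.

In (4), replace $q(s',\pi)$ by $\max_aq(s',a)$, and also maximize over pairs $(\pi,\pi')$. Each pair uses its own $\hat\beta$, the norm of $d^{\pi,\pi'}_{tr}$, and forecasts under $\pi'$. Replace $\delta$ by $\delta/|\mathcal Q|^2$ in $\alpha$.

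**Theorem 4.5.** Let Assumption 2 hold, and let Assumptions 1 and 3 hold for the occupancies of every pair $(\pi,\pi')$, with the optimal real Q-function $Q^*$ in place of $Q$. With probability at least $1-\delta$, the real suboptimality of the greedy policy of $\hat q$ is at most $2/(1-\gamma)$ times the corresponding bound in Theorem 4.4.

## 5 Optimality

### 5.1 Lower Bound

**Theorem 5.1.** Fix $\gamma\in(0,1)$, $\kappa>1$ and $\Delta\in(0,1]$. There is $c>0$ such that the following holds for all $C\ge1$, $M\ge2$ and $n\ge3C\log M$. There are a simulator, a reward function, a distribution $\mu$, and classes with $|\mathcal F|=1$ and $|\mathcal Q|\le M$, all known to the learner, with this property. Every estimator using $n$ real transitions has, in some real environment satisfying Assumptions 1–3, error at least

$$c\cdot\begin{cases}\sqrt{C/n}&\text{if }\Gamma<1,\\[2pt] \sqrt{(C/n)\log(n/C)}&\text{if }\Gamma=1,\\[2pt] (C\log M/n)^{1/p_*}&\text{if }\Gamma>1,\end{cases}$$

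with probability at least $1/3$.

Theorems 4.4 and 5.1 match in $n$ and $C$ in all three regimes. For $\Gamma>1$ they also match in $\log|\mathcal Q|$.

The hard environment is a ladder whose states secretly lead up or down. The data overrepresent the upward states by a factor of about $\kappa$. As a result, a value error that starts at $\epsilon$ and grows geometrically along the ladder leaves no visible Bellman error. It can be detected only at the top, which carries a fraction of order $\epsilon^{p_*}$ of the simulated occupancy.

### 5.2 How Accurate Must the Simulator Be?

**Occupancy alone:** Let $\Delta=1$ and $|w-1|\le\varepsilon$, so that $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Then $\Gamma<1$ exactly when $\varepsilon<\sqrt{1-\gamma}$. At $\gamma=0.99$, any occupancy error below 10% preserves the rate $n^{-1/2}$.

**Both gaps:** At $\gamma=0.99$, suppose a Gaussian simulator misplaces the next state by a tenth of a standard deviation. Then $\Delta\le0.01$, and the rate $n^{-1/2}$ holds for all $\kappa\le5.8$.

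**Beyond the threshold:** A second-order expansion of $U^{p'}$ about $1$ in Lemma 4.1(b) gives

$$\Gamma/\kappa\le 2(p_*-1)^2/p_*\le\kappa\Gamma.$$

For bounded $\kappa$, the exponent in the sample complexity $\epsilon^{-p_*}$ therefore grows linearly in $\Gamma$.

## 6 Limitations

(1) Assumption 1 is uniform and two-sided, so it excludes simulators that visit regions the real system never reaches. The analysis in [1] needs no lower bound on $w$, and it only needs $Q$ in the convex hull of $\mathcal Q$. (2) We count real samples only. Estimator (4) enumerates $\mathcal Q$ and uses exact simulator expectations. (3) We do not prove that the dependence on $\log|\mathcal F|$ is optimal, nor that on $\log|\mathcal Q|$ when $\Gamma\le1$. We also give no lower bound for Theorem 4.5.

## 7 Conclusion and Future Work

A bounded second factor in the split weight need not be learned. Omitting it preserves the parametric rate exactly when $\Gamma<1$, and equation (3) gives the rate above the threshold. It remains open to attain that slower rate with an efficient algorithm, and to find the analogous law for average-case measures of the gap.

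## Appendix

### A.1 Case Study: Linear Features

**Lemma A.1.** Let Assumptions 1 and 2 hold with $\Gamma<1$. Let $Q=\phi^\top\zeta$ for bounded features that are linearly independent in $L^2(d_{tr})$. Put $\tilde\phi=\phi-(1-h)P_{tr}\phi$. Then the matrix

$$A=\mathbb E_\mu\big[\beta\,\tilde\phi\,(\phi-\gamma\phi(s',\pi))^\top\big]$$

has positive definite symmetric part, and $\zeta=(1-\gamma)A^{-1}\mathbb E_\mu[\beta\tilde\phi\,r]$.

*Proof.* For $p=2$, $B_\lambda(y)=(y-\lambda)^2/2$. By (2), $P_{te}B_\lambda(g)\ge(1-\Delta)B_\lambda(P_{tr}g)$ for all real $\lambda$ and signed $g$. The proof in A.4 therefore applies without positive parts. With $z=g-(1-h)P_{tr}g$, it gives

$$\mathbb E_{d_{tr}}[z(g-\gamma P_{te}g)]\ge\frac{\tau_2}{2\kappa h}\|z\|^2.$$

The simulator's flow equation and Jensen's inequality give $\|P_{tr}g\|\le\|g\|/\sqrt\gamma$. Since $1-h\le\gamma$, we get $\|z\|\ge(1-\sqrt\gamma)\|g\|$. Taking $g$ in the span of the features proves the first claim. The second follows from $e_Q=0$. ∎

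### A.2 Proof of Lemma 4.1

(a) Substitution shows $u_+-1/p=\kappa^{p'}(u_--1/p)$. Hence $K_p(u-1/p)$ is the chord of the convex function $u^{p'}/p'$ between $u_-$ and $u_+$. The function $u^{p'}/(u-1/p)$ decreases strictly on $(1/p,1]$, increases strictly afterwards, and takes equal values at $u_\pm$. So $u_-<1<u_+$. Finally, since $p'\le2$,

$$1-\frac1{pu}\ge1-\frac1{pu_-}=\frac{\kappa-1}{\kappa^{p'}-1}\ge\frac1{\kappa+1}\ge\frac1{2\kappa}.$$

(b) Rescale $U$ to a variable $V$ with values in $[u_-,u_+]$. By (a) and Young's inequality,

$$\mathbb EV^{p'}\le K_p\,p'(\mathbb EV-1/p)\le K_p(\mathbb EV)^{p'}.$$

Both steps are equalities for the mean-one variable on $\{u_-,u_+\}$.

(c) Continuity and the value of $K_2$ follow from the formula. For nonconstant $U$ with mean one, $s\mapsto\mathbb EU^s$ is strictly convex and equals $1$ at $s=0$ and $s=1$. It is therefore strictly increasing on $[1,2]$ and lies below its chord there. Apply this to the maximizers in (b). ∎

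### A.3 Proof of Lemma 4.2

By scaling and continuity, assume $\lambda=1$. Put $k=3/(p+1)\in(0,1]$, so that $kp=3-k$. Let

$$F(\xi)=B_1(\xi^k)=\xi^{3-k}/p-\xi^k+1/p'\ \ge0 .$$

Then $F(1)=F'(1)=0$, and

$$F'''(\xi)=k(1-k)(2-k)\,(\xi^{-k}-\xi^{k-3})$$

is nonpositive on $(0,1)$ and nonnegative on $(1,\infty)$. The function $2FF''-(F')^2$ vanishes at $1$ and has derivative $2FF'''$, so it is nonnegative.

Thus $\sqrt F$ is convex on each side of $1$. It attains its minimum at $1$, so it is convex on $[0,\infty)$. By (2) and Jensen's inequality,

$$P_{te}F(g_+^{1/k})\ge(1-\Delta)\Big(P_{tr}\sqrt{F(g_+^{1/k})}\Big)^2\ge(1-\Delta)\,F\big(P_{tr}g_+^{1/k}\big).$$

This is the claim. ∎

### A.4 Proof of Lemma 4.3

Write $m=m_p[g]$ and $y=z/h$, and recall $1-h=\gamma(1-\Delta)$. Fix $x$. For every $\lambda\ge0$, Lemma 4.2 rearranges to

$$\gamma P_{te}\big[\lambda g_+-g_+^p/p\big]\le\gamma\Delta\,\lambda^{p'}/p'+(1-h)(\lambda m-m^p/p).$$

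Since $P_{te}g\le P_{te}g_+$, it follows that

$$\lambda(g-\gamma P_{te}g)-\frac{g_+^p-\gamma P_{te}g_+^p}{p}\ \ge\ \lambda\big(g-(1-h)m\big)-\frac{g_+^p-(1-h)m^p}{p}-\frac{\gamma\Delta\lambda^{p'}}{p'}.\tag{6}$$

Choose $\lambda=uy^{p-1}$ with $u=u_+w_0/w(x)\in[u_-,u_+]$. Then $\lambda(g-(1-h)m)=uhy^p$ and $\lambda^{p'}=u^{p'}y^p$. Also $g_+\le hy+(1-h)m$, so convexity gives

$$g_+^p\le hy^p+(1-h)m^p.\tag{7}$$

By Lemma 4.1(a), the right side of (6) is at least

$$y^p\big[h(u-1/p)-\gamma\Delta u^{p'}/p'\big]\ge\tau_p(u-1/p)\,y^p\ge\frac{\tau_p}{2\kappa}\,uy^p .$$

Integrate against $d_{te}$. We have $u\,d_{te}=u_+w_0\,d_{tr}$, and (1) applies to $g_+^p$. Therefore

$$\mathbb E_{d_{tr}}[y^{p-1}(g-\gamma P_{te}g)]\ge\frac{1-\gamma}{p\,u_+w_0}\,\mathbb E_{d_0}g_+^p+\frac{\tau_p}{2\kappa}\,\mathbb E_{d_{tr}}y^p .$$

Since $\mathbb E_{d_{tr}}w=1$, we have $w_0\le1$ and so $u_+w_0\le\kappa$. Multiplying by $h^{p-1}$ proves the lemma. ∎

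The proof uses only the real flow equation. It remains valid if the two environments start from different distributions, with $d_0$ denoting the real one.

### A.5 Proof of Theorem 4.4

We first establish a uniform deviation bound.

**Lemma A.2.** With probability at least $1-\delta$, for all $q\in\mathcal Q$ and $\psi\in\Psi$,

$$\big|\mathbb E_n[\hat\beta\psi\,\mathrm{td}_q]-\mathbb E_{d_{tr}}[\psi e_q]\big|\le15\,\alpha\,(\|\psi\|+\alpha).$$

*Proof.* Let $\ell=n\alpha^2/C$. We begin with the standard Hellinger analysis of maximum likelihood [18]. Define the unit vector $v_f=(1,\sqrt f)/\sqrt{1+f}$, and let $H_f=\mathbb E_{(\mu+d_{tr})/2}|v_f-v_\beta|^2$.

The square root of the one-sample likelihood ratio of $f$ to $\beta$ has mean $1-H_f/2$. By Markov's inequality, $f$ has likelihood at least that of $\beta$ with probability at most $e^{-nH_f/2}$. Hence $H_{\hat\beta}\le2\ell/n$, except with probability $\delta/4$.

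The distance between two unit vectors is at least the sine of their angle, which here is $|\sqrt f-\sqrt\beta|/\sqrt{(1+f)(1+\beta)}$. With $\Lambda=\sqrt{\hat\beta}-\sqrt\beta$, this gives

$$\mathbb E_\mu\Lambda^2\le2(1+C)H_{\hat\beta}\le9\alpha^2.$$

Now $|\hat\beta-\beta|\le2\sqrt\beta|\Lambda|+\Lambda^2$ and $0\le\psi\le1$. So

$$|\mathbb E_\mu[(\hat\beta-\beta)\psi e_q]|\le6\alpha\|\psi\|+9\alpha^2 .$$

Given $\hat\beta$, the summands $\hat\beta\psi\,\mathrm{td}_q$ are bounded by $C$ and have second moment at most $C(\|\psi\|+3\alpha)^2$. By Bernstein's inequality and a union bound, all the averages are within

$$\sqrt2\,\alpha(\|\psi\|+3\alpha)+\tfrac43\alpha^2$$

of their means, except with probability $\delta/2$. Adding the two bounds proves the lemma. ∎

On this event the objective in (4) is at most $15\alpha$ at $Q$, and hence at $\hat q$. Consequently,

$$|\mathbb E_{d_{tr}}[\psi e_{\hat q}]|\le30\,\alpha(\|\psi\|+\alpha)\quad\text{for all }\psi\in\Psi.\tag{8}$$

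Let $g$ be either $\hat q-Q$ or $Q-\hat q$. For $p\in\mathcal P$ with $\tau_p\ge0$, put $\psi_p=z_p[g]^{p-1}\in\Psi$ and $Z_p=\mathbb E_{d_{tr}}z_p[g]^p$. Lemma 4.3 and (8) give

$$\frac{(1-\gamma)h^{p-1}}{p\kappa}\,\mathbb E_{d_0}g_+^p+\frac{\tau_p}{2\kappa h}Z_p\le30\,\alpha(\|\psi_p\|+\alpha).\tag{9}$$

Since $z_p[g]\le1$ and $2p-2\ge p$, we have $\|\psi_p\|^2\le Z_p$.

**Proof of (5).** If $\tau_p>0$, then

$$30\alpha\sqrt{Z_p}-\frac{\tau_pZ_p}{2\kappa h}\le\frac{450\kappa h\alpha^2}{\tau_p}.$$

Since $\tau_p\le h$, the first term of (9) is at most $480\kappa h\alpha^2/\tau_p$. For one of the two choices of $g$, $|\hat J-J|\le(\mathbb E_{d_0}g_+^p)^{1/p}$. This proves (5), and part 1 is the case $p=2$.

**Part 2.** When $\Gamma=1$, Lemma 4.1(c) gives $\tau_p\ge(1-\gamma)(p-2)/(p-1)$. Substitute $p=2+1/\log(1/\alpha)$ in (5) and use $\alpha^{2/p}\le e\alpha$.

**Part 3.** First take $p=2p_*-2>p_*$. Then $\tau_p>0$, and (9) gives $Z_p=O(\alpha^2)$. By Jensen's inequality, $m_p[g]^p\le P_{tr}g_+^p$. Integrating (7) against $d_{tr}$ and using the simulator's flow equation yields

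$$\mathbb E_{d_{tr}}g_+^p\le h^{1-p}Z_p+(1-\Delta)\,\mathbb E_{d_{tr}}g_+^p .$$

Therefore $\|\psi_{p_*}\|^2\le\mathbb E_{d_{tr}}g_+^{2p_*-2}=O(\alpha^2)$. Now (9) at $p_*$ gives $\mathbb E_{d_0}g_+^{p_*}=O(\alpha^2)$. ∎

### A.6 Proof of Theorem 4.5

Lemma A.2 holds for all pairs at once by a union bound, and $e_{Q^*}=0$. So (8) holds for every pair. Let $g=\hat q-Q^*$, and let $\hat\pi$ and $\pi^*$ be the two greedy policies. We have

$$g(s,\pi^*)\le\max_a\hat q(s,a)-\max_aQ^*(s,a)\le g(s,\hat\pi).$$

With superscripts indicating the policy at the next step, it follows that

$$g-\gamma P^{\hat\pi}_{te}g\le e_{\hat q},\qquad(-g)-\gamma P_{te}^{\pi^*}(-g)\le-e_{\hat q}.$$

The tests are nonnegative. Hence (9) holds for $g$ with the pair $(\hat\pi,\hat\pi)$, and for $-g$ with the pair $(\hat\pi,\pi^*)$. In both cases the real initial state distribution is $d^{\hat\pi}_{te}$.

The rest of A.5 then bounds both $\mathbb E\,g(s,\hat\pi)$ and $-\mathbb E\,g(s,\pi^*)$, for $s\sim d_{te}^{\hat\pi}$, by the quantities in Theorem 4.4. By the performance difference identity, the suboptimality equals

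$$\frac{\mathbb E[Q^*(s,\pi^*)-Q^*(s,\hat\pi)]}{1-\gamma}\le\frac{\mathbb E[g(s,\hat\pi)-g(s,\pi^*)]}{1-\gamma}.\qquad∎$$

### A.7 Proof of Theorem 5.1

Every instance has one action, a start state $x_0$ with reward $1/2$, and absorbing states $\bot_+$ and $\bot_-$ with rewards $1$ and $0$. We take $\mu=d_{tr}/C+(1-1/C)\delta_{\bot_+}$, so $\beta\le C$ is known.

The real environments carry a sign $\sigma=\pm1$ and have $J=\frac12+\sigma\epsilon$. By Le Cam's method, it suffices to find two mixtures of data laws, one for each sign, within total variation $1/3$.

If $\Gamma<1$, let the simulator move from $x_0$ to $\bot_\pm$ with equal probability. Let the real system do so with probabilities $(1\pm\sigma b)/2$, where $b$ is a small multiple of $\sqrt{C/n}$. The assumptions hold with $|\mathcal Q|=2$, the KL divergence is $O(nb^2/C)$, and $\epsilon=\gamma b/2$.

From now on, $\Gamma\ge1$ and $p=p_*$. We use three small constants $\eta_0,c_0,\lambda$, chosen in this order and depending only on $(\gamma,\kappa,\Delta)$. Implied constants do not depend on them until they are fixed.

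**Step 1: An auxiliary walk.** Put $\tilde\gamma=\gamma\Delta/h$, so that $\tilde\gamma K_p=1$ and $1-\tilde\gamma=(1-\gamma)/h$. By Lemma 4.1(b) there are probabilities $\rho_\pm$ with

$$\textstyle\sum\rho_\pm u_\pm=1,\qquad\sum\rho_\pm u_\pm^{p'}=K_p.$$

Let $a_\pm=(p'-1)\log u_\pm$, so $a_-<0<a_+$. The numbers

$$\tilde\rho_\pm=\tilde\gamma\rho_\pm e^{pa_\pm}=\tilde\gamma\rho_\pm u_\pm e^{a_\pm}\tag{10}$$

sum to one. Let $a$ be a random step with this law. The convex function $s\mapsto\mathbb Ee^{-sa}$ equals $1$ at $0$ and $\tilde\gamma$ at $p$, so it is below $1$ on $(0,p]$. By Jensen's inequality, $\mathbb Ea>0$ and $\mathbb Ee^{a/2}>1$.

Fix a large $L$. The *levels* are $t\in[a_-,L+a_+]$. A level is *interior* if it lies in $[0,L]$, *top* if it exceeds $L$, and *bottom* if it is negative. Run the walk from $t$ until the first time $T\ge0$ at which it is outside $[0,L]$. Define

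$$G(t)=\begin{cases}\Pr(\text{the walk stops at a top level})&\text{if }\Gamma>1,\\ \mathbb ET&\text{if }\Gamma=1,\end{cases}\qquad g(t)=\lambda e^{t-L}G(t),\qquad y(t)=e^{(t-L)/2}.$$

Wald's identity gives $\mathbb ET\le(L+a_+-t)/\mathbb Ea$. So $0\le g=O(\lambda y)$ in both cases.

Since $\mathbb Ee^{-a}<1$, optional stopping shows that a walk from $t\in[1,2]$ stops at the bottom with probability at most $1/e$. Reaching the top takes at least $(L-2)/a_+$ steps. Thus, on $[1,2]$,

$$g\gtrsim\lambda e^{-L}\ \text{ if }\Gamma>1,\qquad g\gtrsim\lambda Le^{-L}\ \text{ if }\Gamma=1.\tag{11}$$

For interior $t$, put $\eta=\eta_0y(t)$ and

$$b_\pm=\frac{2\,(g(t)-\tilde\gamma g(t+a_\pm))}{\tilde\gamma(1-\tilde\gamma)},\qquad\bar b=\sum\rho_\pm u_\pm b_\pm,\qquad b^0_\pm=\frac{\bar b-(1-\eta)b_\pm}{\eta}.$$

The quantities $b_\pm$, $\bar b$ and $\eta b_\pm^0$ are all $O(\lambda y)$. For small $\lambda$, the numbers $b_\pm$, $\bar b$ and $b^0_\pm$ therefore lie in $[-\frac12,\frac12]$. By (10), $\bar b$ is a constant multiple of $\lambda e^{t-L}(G(t)-\mathbb EG(t+a))$. Hence

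$$\bar b=0\ \text{ if }\Gamma>1,\qquad\bar b=O(\lambda e^{t-L})\ \text{ if }\Gamma=1.\tag{12}$$

**Step 2: States and hidden types.** A ladder state consists of a level $t$, a bit $\xi=\pm1$ and a tag $(j,v)\in[N]\times[0,1)$. Its reward is $(1+\xi)/2$. Besides $\sigma$, the real environment has hidden parameters $\theta\in[0,1)^N$ and $\chi\in\{0,\frac12\}^N$.

- An interior state has type $+$, $-$ or $0$. The type is determined by which of three consecutive intervals contains $v+\theta_j\bmod1$. Their lengths are $f_\pm=(1-\eta)\rho_\pm u_\pm$ and $f_0=\eta$.
- A top state is *good* if $v+\chi_j\bmod1<\frac12$, and *bad* otherwise.
- Bottom states have a single type.

Give the interior types weights $\omega_\pm=(1-\eta)/u_\pm+\eta$ and $\omega_0=1$, so that $\sum_kf_k\omega_k=1$. All other types have weight $1$.

To *land* at a level means to choose a type and then a uniform tag of that type. At an interior level, type $k$ is chosen with probability $f_k\omega_k$. At a top level, the type is always good.

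**Step 3: The occupancy profile.** For interior $t$, let

$$\hat\rho_\pm(t)=f_\pm\omega_\pm+f_0\rho_\pm u_\pm\le\rho_\pm(1+2u_+\eta).$$

Define $\varphi(t)=1+e^{(a_+-a_-)/2}+y(t)-e^{-t/2}$. It lies between $1$ and $O(1)$ on $[a_--a_+,\,L+a_+-a_-]$. Put

$$D(t)=e^{-pt}\varphi(t),\qquad S(t)=D(t)-\tilde\gamma\sum_\pm\mathbf 1\{t-a_\pm\in[0,L]\}\,\hat\rho_\pm(t-a_\pm)\,D(t-a_\pm).$$

By (10),

$$\begin{aligned}e^{pt}S(t)&\ge\varphi(t)-\mathbb E\varphi(t-a)-O(\eta_0y)\\&=(1-\mathbb Ee^{-a/2})\,y+(\mathbb Ee^{a/2}-1)\,e^{-t/2}-O(\eta_0y).\end{aligned}$$

For small $\eta_0$, therefore,

$$D(t)\ge S(t)\gtrsim e^{-pt-t/2}.\tag{13}$$

**Step 4: Dynamics.** From $x_0$, the *simulator* enters level $t$ with density $(1-\tilde\gamma)c_0D(t)$, doubled at top levels, with a uniform bit and tag. With the remaining probability it moves to a uniformly chosen $\bot_\pm$. All its other states are absorbing.

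From $x_0$, the *real system* lands at level $t$ with density $c_0S(t)$. It also enters a uniform bad state at top level $t$ with density $c_0D(t)$. In both cases the bit is uniform. With the remaining probability it moves to a uniformly chosen $\bot_\pm$.

At a ladder state, the real system stays in place with probability $1-\Delta$. Otherwise it follows a kernel $R$:

- Type $\pm$ lands at $t+a_\pm$, with a new bit of mean $\sigma b_\pm$.
- Type $0$ picks the direction $\pm$ with probability $\rho_\pm u_\pm$ and lands at $t+a_\pm$, with a new bit of mean $\sigma b^0_\pm$.
- A top or bottom state moves to $\bot_\zeta$. The sign $\zeta$ has mean $2\sigma g(t)/\tilde\gamma$, negated if the state is bad.

The new bit is drawn independently of the new type and tag.

**Step 5: The assumptions hold.**

*Dynamics gap.* At ladder states $P_{te}\ge(1-\Delta)P_{tr}$, which suffices. At $x_0$, (13) shows that $dP_{tr}/dP_{te}=O(e^{t/2})$ on level $t$, which the simulator enters with density $O(c_0e^{-pt})$. On $\bot_\pm$ the ratio is $1+O(c_0)$. So the $\chi^2$ divergence is $O(c_0)$, and Assumption 2 holds for small $c_0$.

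*Occupancy gap.* Restricted to the ladder, the real flow equation reads

$$d_{te}=\gamma(1-\tilde\gamma)P_{te}(x_0)+\tilde\gamma\,d_{te}R.$$

Types at each interior level occur in proportions $f_k\omega_k$, so the two moves have probabilities $\hat\rho_\pm$. By the definition of $S$, the unique solution gives the states that are not bad the level density $\gamma(1-\tilde\gamma)c_0D(t)$. Bad states have this level density too. Thus the real and simulated level densities agree.

On the ladder, therefore, $w=\omega_k(1+\xi B)$, where $B$ is the mean bit among arrivals. Arrivals from $x_0$ have mean zero. Arrivals by a move $\pm$ have mean

$$\sigma\,\frac{(1-\eta)\omega_\pm b_\pm+\eta b_\pm^0}{(1-\eta)\omega_\pm+\eta},$$

evaluated at $t-a_\pm$. So $B=O(\lambda y(t))$.

Each weight lies inside $[1/u_+,1/u_-]$, at distance $\gtrsim\eta_0y(t)$ from both ends. Also $w(x_0)=1$. The total mass of $\bot_\pm$ is the same in both environments, and every real arrival there has mean sign $O(\lambda)$, so $w(\bot_\pm)=1+O(\lambda)$. For small $\lambda$, we conclude that $w\in[1/u_+,1/u_-]$ everywhere. This is Assumption 1.

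*Value function.* On the ladder, the Bellman equation is $Q=(1-\tilde\gamma)r+\tilde\gamma RQ$. Its solution is

$$Q=\tfrac12+\tfrac{1-\tilde\gamma}2\,\xi+\sigma g(t),$$

with the last term negated at bad states. For types $\pm$ this is the definition of $b_\pm$. For type $0$ it follows from $\sum\rho_\pm u_\pm b^0_\pm=\bar b$. For top and bottom states it is the choice of $\mathbb E\zeta$. At $x_0$,

$$J=\tfrac12+\sigma\epsilon,\qquad\epsilon=\gamma c_0\Big(\int Sg-\int_{t>L}Dg\Big).$$

In particular, $Q$ depends on $(\sigma,\chi)$ but not on $\theta$.

The three constants are now fixed. The second integral is $O(e^{-pL})$. By (11) and (13), for large $L$,

$$\epsilon\gtrsim e^{-L}\ \text{ if }\Gamma>1,\qquad\epsilon\gtrsim Le^{-L}\ \text{ if }\Gamma=1.\tag{14}$$

**Step 6: Indistinguishability.** Let $Z$ be the data with the coordinates $v$ erased. Under $\mu$, interior types have frequencies $f_k$. So a move from an interior level has direction $\pm$ with probability $\rho_\pm u_\pm$. Given the direction, the new bit has mean

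$$\sigma\big((1-\eta)b_\pm+\eta b_\pm^0\big)=\sigma\bar b.$$

Good and bad states are equally frequent under $\mu$, and $g=0$ at the bottom, so the observed signs $\zeta$ are fair. Hence the law of $Z$ does not depend on $(\theta,\chi)$, and it depends on $\sigma$ only through $\sigma\bar b$.

At most $2n$ tags are drawn, counting a state that stays in place once. Their labels $j$ are independent and uniform. With $N=20n^2$, they are distinct with probability at least $0.9$.

Draw $\theta$ uniformly and condition on a value of $Z$ with distinct labels. The coordinates $v$ at non-top levels are then i.i.d. uniform and independent of the remaining data. Let $k$ be the number of tags at top levels. Given its type, each of their coordinates $v$ is uniform on a half of $[0,1)$ selected by $\chi_j$. Their joint density $\Lambda_{\sigma,\chi}$ therefore satisfies

$$\Lambda_{\sigma,\chi}\le2^k,\qquad\mathbb E_\chi\Lambda_{\sigma,\chi}=1\ \text{ for uniform }\chi.\tag{15}$$

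*Case $\Gamma=1$.* Here $g=0$ at top levels, so $Q$ depends only on $\sigma$ and $|\mathcal Q|=2$. Draw $\chi$ uniformly as well. By (15), the two mixtures are within total variation $0.1$ plus the distance between the two laws of $Z$. By (12), the KL divergence between those laws is

$$O\Big(\frac nC\int_0^Le^{-2t}e^{2(t-L)}\,dt\Big)=O(nLe^{-2L}/C).$$

Choose $L$ with $e^{2L}/L=c_1n/C$ for a large constant $c_1$. Pinsker's inequality makes the total distance at most $1/3$. By (14), $\epsilon\gtrsim\sqrt{(C/n)\log(n/C)}$.

*Case $\Gamma>1$.* Now $Z$ has the same law under both signs. We use a soft-covering argument [19]. Let

$$M'=\lfloor M/2\rfloor,\qquad k_0=\lfloor\log_2(1+M'/100)\rfloor,$$

so that $k_0+1\gtrsim\log M$. We have $\mathbb Ek=O(ne^{-pL}/C)$. Choose $L$ with $e^{pL}=c_1n/(C\log M)$ for a large constant $c_1$. Markov's inequality then gives $\Pr(k>k_0)\le0.1$.

Draw $\chi^1,\dots,\chi^{M'}$ independently and uniformly. When the labels are distinct and $k\le k_0$, (15) implies, pointwise,

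$$\mathbb E\,\Big|\frac1{M'}\sum_i\Lambda_{\sigma,\chi^i}-1\Big|\le\sqrt{\frac{2^{k_0}-1}{M'}}\le0.1 .$$

For each sign, mix uniformly over $\theta$ and over this list. The expected total variation between the two mixtures is at most $0.1+0.1+0.1<1/3$, so some fixed list achieves this bound.

Let $\mathcal Q$ consist of the at most $2M'\le M$ functions $Q$ indexed by $(\sigma,\chi^i)$. Then Assumption 3 holds, and (14) gives $\epsilon\gtrsim(C\log M/n)^{1/p_*}$. ∎
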